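# Network-decentralised optimisation with acknowledged updates: delay-independent steps for the explicit saturated solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the asynchronous execution of the saturated iteration of Blanchini et al. (2019), for feasible problems with a separable strongly convex cost, linear equality constraints and interval bounds. The only timing requirement is that each of the $N$ information agents has at most $W$ unacknowledged updates of its own. Delays and relative speeds may be unbounded. For every constraint matrix, we give an explicit positive step bound, independent of the delays, below which the unmodified iteration with constant local steps converges to the optimum, provided that no information agent stops. If some do stop, the others still satisfy their own constraints in the limit. A self-tuning step rule gives the same convergence without any global information. For smooth costs and constant steps below the bound, convergence is exponential in the number of epochs, with no nondegeneracy assumption. The bound is proportional to $1/W$ and exponentially small in $N$. A family of sparse matrices with entries $0,\pm1$ shows that neither feature can be avoided.

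## 1 Introduction and Motivation

In a large network, agents compute at different speeds, messages can be held up for unpredictable times, and nodes can fail. Lock-step execution can be simulated by a synchroniser (Awerbuch 1985), but then the slowest agent sets the pace and a single failure halts the computation. It is therefore useful to know when a decentralised iteration can simply be left to run.

Blanchini et al. (2019) minimise $\sum_i f_i(u_i)$, subject to $Bu=w$ and to interval bounds $u\in\mathcal U$, by the iteration

$$\xi(k+1)=\xi(k)+\tau\,(Bu(k)-w),\qquad u(k)=\mathrm{sat}_{\mathcal U}\big[\phi(-B^\top\xi(k))\big],\tag{1}$$

where $\phi_i$ is the inverse of $f_i'$. Information agents update $\xi$ and decision agents update $u$. Their main result (Theorems 4.1 and 4.2) is the convergence of the continuous-time mechanism, and of (1) for $\tau<2\mu/\|B\|^2$, where $\mu$ is the modulus of strong convexity. Exponential convergence is proved for the quadratic cost under a nondegeneracy condition (Theorem 4.3). They leave open whether the scheme can run asynchronously, with a separate step for each agent.

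Iteration (1) is a dual gradient method, and its synchronous linear convergence is well understood (Luo & Tseng 1993; Necoara & Nedelcu 2015). The asynchronous theory has two classical branches. Under bounded delays, gradient and dual gradient methods converge if the step is small compared with the inverse of the delay bound (Bertsekas & Tsitsiklis 1989; Tseng 1991; Low & Lapsley 1999). Under total asynchrony, they need special structure, such as generalised diagonal dominance (Chazan & Miranker 1969) or network flow constraints (Bertsekas & El Baz 1987).

More recent work admits unbounded delays at a price. Hannah & Yin (2018) and Sun, Hannah & Yin (2017) treat deterministic unbounded delays with steps that decrease with the measured delay, and obtain convergence along iterations whose delay is bounded. Wu et al. (2023) use delay-free steps in a master–worker method whose blocks are drawn at random, independently of the delays. Lin, Shames & Nešić (2021) allow local steps under random activation. When every worker computes a full gradient, or an estimate of it, the number of workers can replace the delay bound (Mishchenko et al. 2022; Koloskova, Stich & Jaggi 2022), even with a constant step (arXiv:2612.47628). That setting does not cover (1), where each agent permanently owns one block of the gradient.

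Here staleness is counted only on the clock of the agent concerned: an information agent may have at most $W$ updates that are not yet reflected in the data it uses. Nothing relates the clocks of different information agents. For feasible problems with separable strongly convex costs, the results are the following.

- For every matrix $B$, constant local steps below an explicit bound $\bar\tau$ give convergence to the optimum under every such schedule in which all information agents keep updating. The bound depends only on $B$, its block partition, $\mu$ and $W$. To the best of our knowledge, no delay-independent constant step was known for (1) with a general matrix.
- If some information agents stop, the decisions converge to the optimum of the problem in which their prices are frozen.
- A local self-tuning rule gives the same convergence without knowledge of $\bar\tau$.
- For smooth costs and constant steps below $\bar\tau$, convergence is exponential in the number of epochs, whatever their lengths.
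- The bound must be proportional to $1/W$ and exponentially small in the number of information agents, even on a family where the synchronous iteration converges for all $\tau<1/6$.

The key estimate, Lemma 4.1, bounds the displacement of the decisions over any time interval by the square root of the energy spent in it. Inequalities of this type for products of orthogonal projections are due to Kirchheim, Kopecká & Müller (2011), and Güntürk & Thao (2019) bound the displacements of such products by induction on the number of subspaces. The estimate needed here must also hold for nonlinear saturated maps, outdated data and partly delivered messages.

## 2 Main Assumptions and Problem Statement

Consider the problem

$$\min_{u\in\mathcal U}\ f(u)=\sum_{i=1}^m f_i(u_i)\quad\text{s.t.}\quad Bu=w,\tag{2}$$

where $B\in\mathbb R^{n\times m}$ and $\mathcal U=\{u:u_i^-\le u_i\le u_i^+\}$. The bounds may be infinite.

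**Assumption 1** *There is $\mu>0$ such that, for all $i$, the function $v\mapsto f_i(v)-\frac\mu2v^2$ is finite and convex on $\mathbb R$.*

**Assumption 2** *Problem (2) is feasible.*

The solution $u^*$ is then unique. Differentiability, full row rank and Slater's condition are not assumed. Let $\phi_i(y)$ be the minimiser of $f_i(v)-yv$ over $\mathbb R$, and set $\psi(y)=\mathrm{sat}_{\mathcal U}[\phi(y)]$, where $\mathrm{sat}_{\mathcal U}$ is the componentwise projection onto $\mathcal U$.

The rows of $B$ are partitioned among a set $\mathcal N$ of $N$ *information agents*, and the columns among a set $\mathcal M$ of *decision agents*. Subscripts $h\in\mathcal N$ and $j\in\mathcal M$ denote blocks. We write $j\sim h$ if $B_{hj}\ne0$. Each information agent is connected to at least one and at most $D$ decision agents.

Events are numbered $k=0,1,\dots$ for the analysis only, and step $k$ leads from time $k$ to time $k+1$. Simultaneous events are listed in an arbitrary order. Each step is idle, or is one of the following.

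**Update.** The $\ell$-th update of agent $h$, denoted by $a=(h,\ell)$, takes place at step $t_a$. It uses decisions read at times $r_{aj}\le t_a$:

$$\hat g_a=\sum_{j\sim h}B_{hj}u_j(r_{aj})-w_h,\qquad \delta_a=\tau_a\hat g_a,\qquad \xi_h\leftarrow\xi_h+\delta_a,\tag{3a}$$

with $\tau_a>0$.

**Delivery.** The new value of $\xi_h$ reaches agent $j\sim h$ at a step $s_{aj}>t_a$, possibly $s_{aj}=\infty$, and replaces the copy $\xi_h^j$ held by $j$. At all times,

$$u_j(k)=\psi_j(y_j(k)),\qquad y_j(k)=-\sum_{h:\,j\sim h}B_{hj}^\top\xi_h^j(k).\tag{3b}$$

The copies initially agree with $\xi(0)$. On each link, deliveries occur in order. A lost or overtaken message is regarded as delivered just before the first later one that arrives. The collection of all these times is the *schedule*.

**Assumption 3 (Window)** *There is an integer $W\ge1$ such that, for every update $(h,\ell)$ with $\ell>W$ and every $j\sim h$,*
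$$s_{(h,\ell-W)j}<r_{(h,\ell)j}.$$

**Remark 2.1** *Agent $h$ can enforce Assumption 3 by numbering its messages and having the decision agents echo the number. For $W=1$, it sends $\xi_h$, waits for the replies, and updates. It never waits for another information agent, and the others may update any number of times in the meantime. The synchronous scheme (1) is one such schedule. If all data are at most $T$ clock ticks old in each direction, and each agent updates at most once per tick, the assumption holds with $W=2T+1$.*

**Problem 1** *Find steps $\tau_a$ for which scheme (3) converges to $u^*$ under every schedule that satisfies Assumption 3 and in which all information agents update infinitely often.*

## 3 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, or the induced matrix norm. For a vector partitioned among agents, $|\cdot|$ is the largest Euclidean norm of its blocks. Set

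$$\beta=\max\Big\{\max_h\sum_j\|B_{hj}\|,\ \max_j\sum_h\|B_{hj}\|\Big\}.$$

For $S\subseteq\mathcal N$, let $B_S$ consist of the block-rows in $S$. Let $\chi$ be the least constant such that $|x|\le\chi|B_Sx|$ for every $S$ and every $x$ whose support indexes linearly independent columns of $B_S$. It is finite, because there are finitely many choices of $S$ and of the support. Define $\kappa=\beta\chi\ge1$.

Replacing $B,w,f,\xi,\tau$ by $B/\beta,\ w/\beta,\ f/\mu,\ \beta\xi/\mu,\ \beta^2\tau/\mu$ leaves $u(k)$ and $\kappa$ unchanged. **In all lemmas, and in the proofs of Theorems 4.1 and 4.2, we take $\beta=\mu=1$.**

Each component of $\psi$ is then nondecreasing and 1-Lipschitz. Moreover, $\psi$ is the gradient of $f^*(y)=\max_{u\in\mathcal U}\{y^\top u-f(u)\}$. A feasible convex programme with a finite-valued cost, affine constraints and a finite optimal value has Lagrange multipliers (Rockafellar 1970, Theorem 28.2). Hence $u^*=\psi(-B^\top\xi^*)$ for some $\xi^*$.

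Define the *energy*

$$\Phi(y)=f^*(y)+f(u^*)-y^\top u^*.$$

Its gradient $\psi(y)-u^*$ is 1-Lipschitz. Since $\psi(y)$ minimises the strongly convex function $f(u)-y^\top u$ over $\mathcal U$,

$$\Phi(y)\ge\tfrac12\|\psi(y)-u^*\|^2.\tag{4}$$

The first lemma is a nonlinear form of the bound on scaled pseudoinverses of Stewart (1989) and Todd (1990).

**Lemma 3.1** *Let $y'=y-B_S^\top\eta+\pi$, $u=\psi(y)$ and $u'=\psi(y')$. Then*
$$|u'-u|\le\kappa|B_S(u'-u)|+2\kappa|\pi|.$$

**Proof.** Let $z=-B_S^\top\eta$ and $v=\psi(y+z)-\psi(y)$. By monotonicity, $v_iz_i>0$ whenever $v_i\neq0$. The vector $v$ belongs to the polyhedron

$$\mathcal P=\{x: B_Sx=B_Sv,\ \ x_iv_i\ge0\text{ for all }i,\ \ x_i=0\text{ if }v_i=0\}.$$

A nonzero recession direction $x$ of $\mathcal P$ would satisfy both $z^\top x>0$ and $z^\top x=-\eta^\top B_Sx=0$. So $\mathcal P$ is bounded, and $v$ is a convex combination of its vertices. The support of a vertex indexes independent columns of $B_S$, whence $|v|\le\kappa|B_Sv|$.

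Since $|u'-u-v|\le|\pi|$, we get $|u'-u|\le|\pi|+\kappa(|B_S(u'-u)|+|\pi|)$. The claim follows from $\kappa\geq1$. ■

The *life span* of update $a$ is the interval $I_a=[\min_jr_{aj},\max_js_{aj}]$.

**Lemma 3.2** *Each time belongs to the life spans of at most $2W$ updates of any given agent.*

**Proof.** Fix $h$ and omit it from the notation. If $\ell'\ge\ell+2W$, then for all $j,j'\sim h$,
$$s_{\ell j}<r_{\ell+W,j}\le t_{\ell+W}\le t_{\ell'-W}<s_{\ell'-W,j'}<r_{\ell'j'}.$$
Thus updates $\ell$ and $\ell'$ have disjoint life spans. ■

For an interval $I=[p,q]$, a delivery is *in $I$* if its step $s$ satisfies $p\le s<q$. Let $\mathcal A(I)$ be the set of updates with at least one delivery in $I$. Define

$$E(I)=\sum_{a\in\mathcal A(I)}\tau_a\|\hat g_a\|^2,\qquad F(I)=\sum_{a\in\mathcal A(I)}\|\delta_a\|^2,\qquad Q(I)=E(I)+WF(I),$$

$$\omega(I)=\max_{k,k'\in I}|u(k)-u(k')|,\qquad g(k)=Bu(k)-w.$$

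An update is *old at time $p$* if it has a reading before $p$ and a delivery at step $p$ or later. By Lemma 3.2, each agent has at most $2W$ such updates. Let $E_p^o$ be the sum of $\tau_a\|\hat g_a\|^2$ over all updates that are old at $p$.

## 4 Main Results

This section first proves convergence, then estimates its speed, and finally shows how small constant steps have to be.

### 4.1 Convergence under unbounded delays

Define

$$\bar\tau=\frac{\mu}{68\,\beta^2\,W N D\,(10\kappa)^{2N}}.\tag{5}$$

Two step rules are considered.

**(a) Small steps.** $\tau_a\le\bar\tau$ for all but finitely many updates, and $\sum_\ell\tau_{(h,\ell)}=\infty$ for each agent $h$ that updates infinitely often. This includes all constant local steps $\tau_h\in(0,\bar\tau]$.

**(b) Self-tuning steps.** Each agent chooses any $\gamma_h,b_h>0$ and uses
$$\tau_{(h,\ell)}=\gamma_h\Big(b_h+\sum_{l=1}^{\ell}\|\hat g_{(h,l)}\|^2\Big)^{-1/2}.$$

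Rule (b) is the AdaGrad step of Duchi, Hazan & Singer (2011). See Gratton & Toint (2026) for a stochastic analysis of asynchronous adaptive methods.

**Theorem 4.1** *Under Assumptions 1, 2 and 3, let the steps follow rule (a) or rule (b). Then, for every schedule and every $\xi(0)$, the sequence $u(k)$ converges.*

*(i) If all information agents update infinitely often, the limit is $u^*$. If, in addition, $B$ has full row rank and some feasible point lies in $\mathrm{int}\,\mathcal U$, then $\xi(k)$ is bounded and converges to the set $\Xi=\{\xi:B\psi(-B^\top\xi)=w\}$.*

*(ii) In general, let $S$ be the set of information agents that update infinitely often, and let $\bar y$ be the final contribution of the other agents to $y$ in (3b). Then the limit is the solution of*
$$\min_{u\in\mathcal U}\ f(u)-\bar y^\top u\quad\text{s.t.}\quad B_Su=w_S.\tag{6}$$

The proof rests on two lemmas, which hold for arbitrary positive steps. Write $K=(10\kappa)^N$.

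**Lemma 4.1** *For every finite interval $I$, $\ \omega(I)\le4K\sqrt{Q(I)}$.*

**Proof.** Let $\Lambda_h(I)$ be the sum of $\|\delta_a\|$ over the updates of agent $h$ in $\mathcal A(I)$. We prove the following claim, for all intervals $I$, by induction on the cardinality $|S|$ of a set $S\subseteq\mathcal N$:

*If $V\ge4\sqrt{Q(I)}$ and $\Lambda_h(I)\le V$ for all $h\notin S$, then $\omega(I)\le(10\kappa)^{|S|}V$.*

The lemma is the case $S=\mathcal N$. The hypothesis on $V$ gives

$$E(I)\le V^2/16,\qquad\sqrt{WF(I)}\le V/4.\tag{7}$$

Write $\omega=\omega(I)$, and take $k\le k'$ in $I$ with $|u(k')-u(k)|=\omega$. For $h\in S$, let $\eta_h$ be the sum of the increments $\delta_a$ of $h$ whose deliveries are all in $[k,k']$. Then

$$y(k')-y(k)=-B_S^\top\eta+\pi,\qquad\pi_j=-\sum_hB_{hj}^\top\zeta_{hj},$$

where $\zeta_{hj}$ is the sum of the remaining increments of $h$ that are delivered to $j$ in $[k,k']$.

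For $h\notin S$, we have $\|\zeta_{hj}\|\le\Lambda_h(I)\le V$. For $h\in S$, each remaining increment has a life span containing $k$ or $k'$. There are at most $4W$ of them, so the Cauchy–Schwarz inequality gives $\|\zeta_{hj}\|\le\sqrt{4WF(I)}\le V$. Hence $|\pi|\le V$. If $S=\emptyset$, this yields $\omega\le V$, which is the base case.

Now let $S\ne\emptyset$. We may assume $\omega>10\kappa V$, so that $\theta=\omega/(8\kappa)>V$. By Lemma 3.1,
$$\kappa|B_S(u(k')-u(k))|\ge\omega-2\kappa V\ge\omega/2.$$
So some $h\in S$ has $\|g_h(k')-g_h(k)\|\ge4\theta$. Therefore $\|g_h(k_0)\|\ge2\theta$ for some $k_0\in\{k,k'\}$.

Let $J\subseteq[k,k']$ be the largest interval containing $k_0$ on which $|u(\cdot)-u(k_0)|\le\theta$. It is a proper subinterval, since $\theta<\omega$. One step in $I$ changes $u$ by at most $\sqrt{F(I)}\le V/4$. Thus

$$\omega(J)\ge\theta-V/4.\tag{8}$$

We next show that $\Lambda_h(J)\le V$. The readings of an update precede its deliveries, so an update $a\in\mathcal A(J)$ of agent $h$ is of one of two types.

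- All its readings lie in $J$. Then $\|\hat g_a-g_h(k_0)\|\le\theta$, so $\|\hat g_a\|\ge\theta$ and $\|\delta_a\|\le\tau_a\|\hat g_a\|^2/\theta$. By (7), these updates contribute at most $V^2/(16\theta)\le V/16$.
- It is old at the left endpoint of $J$. There are at most $2W$ such updates, and they contribute at most $\sqrt{2WF(I)}\le V/2$.

Hence the induction hypothesis applies to $J$, $S\setminus\{h\}$ and the same $V$. Together with (8), it gives
$$\theta\le(10\kappa)^{|S|-1}V+V/4\le\tfrac54(10\kappa)^{|S|-1}V.$$
Multiplying by $8\kappa$ proves the claim. ■

An execution is *closed* if it has finitely many updates and all of them are delivered. Any execution can be *closed at time $k$*: keep the steps before $k$, deliver the pending messages in order, and make no further updates. This preserves Assumption 3 and ends with $y=-B^\top\xi(k)$.

**Lemma 4.2** *Consider a closed execution, a time $q$ after its last delivery, and $p\le q$. Let $E=E([p,q])$, $F=F([p,q])$ and $\Gamma=34\,WNDK^2$. Then*
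$$2\Phi(y(q))+E\le4\Phi(y(p))+2E_p^o+\Gamma F.\tag{9}$$

**Proof.** Since $\nabla\Phi$ is 1-Lipschitz, the delivery of $a=(h,\ell)$ to $j$ changes $\Phi(y)$ by at most

$$-\delta_a^\top B_{hj}\big(u_j(s_{aj})-u_j^*\big)+\tfrac12\|B_{hj}\|^2\|\delta_a\|^2.$$

For $a\in\mathcal A([p,q])$, let $I_a'=I_a\cap[p,q]$, and sum this bound over the deliveries of $a$ in $[p,q]$.

If $a$ is not old at $p$, all its readings and deliveries lie in $I'_a$. Using $\sum_jB_{hj}u_j^*=w_h$ and $\sum_j\|B_{hj}\|\le1$, the sum is at most
$$-\tau_a\|\hat g_a\|^2+\omega(I_a')\|\delta_a\|+\tfrac12\|\delta_a\|^2.$$

If $a$ is old at $p$, then $p\in I_a'$, and the sum is at most
$$\big(|u(p)-u^*|+\omega(I_a')\big)\|\delta_a\|+\tfrac12\|\delta_a\|^2.$$

There are at most $2WN$ old updates, so (4) gives
$$|u(p)-u^*|\sum_{a\text{ old}}\|\delta_a\|\le|u(p)-u^*|\sqrt{2WNF}\le\Phi(y(p))+WNF.$$

Adding all contributions,

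$$\Phi(y(q))+E\le2\Phi(y(p))+E_p^o+\big(\tfrac12+WN\big)F+\sum_a\omega(I_a')\|\delta_a\|.\tag{10}$$

Each update has at most $D$ deliveries, and each delivery lies in at most $2WN$ life spans. Therefore $\sum_aQ(I_a')\le2WND\,(E+WF)$. By Lemma 4.1 and the Cauchy–Schwarz inequality,

$$\sum_a\omega(I_a')\|\delta_a\|\le\sqrt{32\,WNDK^2\,(E+WF)\,F}\le\tfrac12(E+WF)+16\,WNDK^2F.$$

Substituting in (10), and using $1+2WN+W\le2WNDK^2$, gives (9). ■

Inequality (9) has the form of the synchronous descent inequality, and $\Gamma$ does not depend on the schedule. In the normalised units, $\bar\tau=1/(2\Gamma)$.

**Proof of Theorem 4.1.** Let $\Phi_0=\Phi(y(0))$. Let $E_k$ and $F_k$ be the sums of $\tau_a\|\hat g_a\|^2$ and of $\|\delta_a\|^2$ over the updates made before time $k$. Close the execution at $k$ and apply (9) with $p=0$, when no update is old:

$$2\Phi(-B^\top\xi(k))+E_k\le4\Phi_0+\Gamma F_k.\tag{11}$$

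*Step 1: $E_k$ and $F_k$ are bounded.* Under rule (a), $\Gamma F_k\le E_k/2+c$, where the constant $c$ accounts for the finitely many large steps. The claim follows from (11).

Under rule (b), we use the usual AdaGrad comparison (see Ward, Wu & Bottou 2019). Let $Z_h$ be $b_h$ plus the sum of $\|\hat g_a\|^2$ over the updates of $h$ before $k$. The steps are nonincreasing, so $h$ contributes at least $\gamma_h(Z_h-b_h)/\sqrt{Z_h}\ge\gamma_h(\sqrt{Z_h}-\sqrt{b_h})$ to $E_k$. Comparison with $\int dZ/Z$ shows that it contributes at most $\gamma_h^2\ln(Z_h/b_h)$ to $F_k$. By (11),

$$\sum_h\Big[\gamma_h\big(\sqrt{Z_h}-\sqrt{b_h}\big)-\Gamma\gamma_h^2\ln(Z_h/b_h)\Big]\le4\Phi_0.$$

Each bracket is bounded below and tends to infinity with $Z_h$, so every $Z_h$ stays bounded. Hence $E_k$ and $F_k$ are bounded, and the steps are bounded away from zero.

*Step 2: $u(k)$ converges.* Each update has finitely many deliveries, so $Q([p,\infty))\to0$ as $p\to\infty$. By Lemma 4.1, $u(k)$ is a Cauchy sequence. Call its limit $u^\infty$.

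*Step 3: identification of the limit.* For $h\in S$, Assumption 3 forces the reading times to tend to infinity. Hence $\hat g_{(h,\ell)}$ tends to $\sum_jB_{hj}u_j^\infty-w_h$. This vector is zero, because $\sum_\ell\tau_{(h,\ell)}=\infty$ while $E_k$ is bounded.

For $h\in S$, each copy $\xi_h^j(k)$ differs from $\xi_h(k)$ by at most $2W$ pending increments. Every increment of $h$ is eventually delivered, and $F_k$ is bounded, so these differences tend to zero. For $h\notin S$, the copies are eventually constant. Thus

$$y(k)=\bar y-B_S^\top\xi_S(k)+o(1).$$

Problem (6) is feasible, so its solution has the form $\bar u=\psi(\bar y-B_S^\top\bar\xi)$. Lemma 3.1 gives
$$|u(k)-\bar u|\le\kappa|B_Su(k)-w_S|+o(1)\to0.$$
This proves (ii) and, for $S=\mathcal N$, the first claim of (i).

*Step 4: the multipliers.* Suppose that $S=\mathcal N$ and that $\mathcal U$ contains a ball of radius $\varrho>0$ centred at a feasible point. Restricting the maximum that defines $f^*$ to this ball gives $\Phi(-B^\top\xi)\ge\varrho\|B^\top\xi\|-c'$ for a constant $c'$. If $B$ has full row rank, (11) then shows that $\xi(k)$ is bounded. By Step 3, $B\psi(-B^\top\xi(k))\to w$, so all its limit points lie in $\Xi$. ■

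### 4.2 Speed of convergence

With unbounded delays, progress must be measured in epochs. Set $k_0=0$. Let $k_{e+1}$ be the least time such that every information agent has an update whose life span lies in $[k_e,k_{e+1})$. These times are finite if all information agents update infinitely often.

**Theorem 4.2** *Under Assumptions 1, 2 and 3, suppose that each $f_i$ has a locally Lipschitz derivative, that all steps lie in $[\underline\tau,\bar\tau]$ with $\underline\tau>0$, and that all information agents update infinitely often. Then there are $C>0$ and $\rho\in(0,1)$ such that*
$$|u(k)-u^*|\le C\rho^{\,e}\qquad\text{for all }e\ge0\text{ and }k\ge k_e.$$
*The constants depend on the problem data, $W$, $\underline\tau$ and $\xi(0)$, but not on the schedule.*

**Proof.** The constants $c_0,c_1,\dots$ below do not depend on the schedule. On every interval, $F\le\bar\tau E$. Since $2W\bar\tau\le1$, also $Q\le2E$.

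Let $R_e=E([k_e,\infty))$. By (11), $R_0\le8\Phi_0$ and $\Phi(-B^\top\xi(k))\le2\Phi_0$ for all $k$. Apply (9), with $p=k_{e+1}$, to the execution closed at a later time, and let that time tend to infinity. This gives

$$R_{e+1}\le8\Phi(y(p))+4E_p^o.\tag{12}$$

The vector $\pi(k)=y(k)+B^\top\xi(k)$ is produced by the increments pending at time $k$, which are all old at $k$. Hence

$$|\pi(k)|^2\le2W\bar\tau E_k^o\le E_k^o\le8\Phi_0.\tag{13}$$

By (4) and the Lipschitz continuity of $\nabla\Phi$, we have $\Phi(y+\pi)\le2\Phi(y)+\|\pi\|^2$. Therefore $\Phi(y(k))\le c_0$ for all $k$.

We claim that

$$\Phi(y(k))\le c_1|u(k)-u^*|^2.\tag{14}$$

Take $\varrho\in(0,1]$ smaller than every nonzero distance between a component $u_i^*$ and one of its bounds. If $|u(k)-u^*|>\varrho$, the bound $c_0$ suffices. Otherwise, with $y=y(k)$ and $u=u(k)$, write
$$\Phi(y)=\sum_i\big[f_i(u_i^*)-f_i(u_i)-y_i(u_i^*-u_i)\big].$$
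If $u_i$ is at a bound, then $u_i=u_i^*$ and the term vanishes. If not, $y_i=f_i'(u_i)$ and the term is at most $\frac L2(u_i-u_i^*)^2$, where $L$ is a common Lipschitz constant of the $f_i'$ on the intervals $[u_i^*-1,u_i^*+1]$. This proves (14).

Let $I=[k_e,p]$. Each agent $h$ has an update $a\in\mathcal A(I)$ whose readings all lie in $I$. By Lemma 4.1,
$$\|g_h(p)\|\le\|\hat g_a\|+\omega(I)\le\big(\underline\tau^{-1/2}+4\sqrt2K\big)\sqrt{E(I)}.$$
Lemma 3.1, applied to $-B^\top\xi^*$ and $y(p)$, gives $|u(p)-u^*|\le\kappa|g(p)|+2\kappa|\pi(p)|$. Combining these bounds with (12)–(14),

$$R_{e+1}\le c_2\big(E(I)+E_p^o\big).\tag{15}$$

Let $(h,\ell)$ be any update counted on the right of (15). It is counted in $R_e$, and it has a reading before $p$. By Assumption 3, every update of $h$ made at step $p$ or later has index greater than $\ell-W$. Each of the $W$ epochs that follow $p$ contains a completely delivered update of $h$, so the last of these has index at least $\ell$. Deliveries occur in order, so $(h,\ell)$ is completely delivered before $k_{e+W+1}$ and is not counted in $R_{e+W+1}$. Thus

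$$R_{e+W+1}\le R_{e+1}\le2c_2(R_e-R_{e+W+1}),\qquad\text{that is,}\qquad R_{e+W+1}\le\frac{2c_2}{1+2c_2}\,R_e.$$

So $R_e$ decays geometrically. Finally, $u(k)\to u^*$, and Lemma 4.1 gives $|u(k)-u^*|\le4K\sqrt{2R_e}$ for $k\ge k_e$. ■

**Remark 4.1** *Theorem 4.2 covers every instance considered by Blanchini et al. (2019). The cost need not be quadratic, the multiplier need not be unique, and any number of components of $u^*$ may be saturated.*

### 4.3 Necessity of small steps

The bound (5) is much smaller than the synchronous one. The next theorem shows that its dependence on $W$, and an exponential dependence on $N$, belong to the scheme itself. The construction is modelled on the deformed cube of Klee & Minty (1972).

**Theorem 4.3** *For every $d\ge1$, there is a full row rank matrix $B$, with scalar agents, entries in $\{0,\pm1\}$ and*
$$N=2d+3,\qquad D=3,\qquad\beta=4,\qquad\kappa\le4N,\qquad\|B\|^2\le12,$$
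*that has the following property. Let the agents use constant steps $\tau_h\in(0,1/2]$, and let the step of one designated agent, labelled $0$, satisfy*
$$\tau_0>\frac{2(d+1)}{W\,2^d}.\tag{16}$$
*Then there are a separable quadratic cost with $\mu=1$, and a periodic schedule that satisfies Assumption 3 and involves all agents, such that for $w=0$:*

*(i) without bounds, $u(k)$ is unbounded for suitable, arbitrarily small, $\xi(0)$;*

*(ii) with any bounds such that $0\in\mathrm{int}\,\mathcal U$, the equilibrium $\xi=0$, $u=u^*=0$ is unstable.*

**Proof.** *The matrix.* Let $u=(z,v)$, with $z=(z_0,\dots,z_d)$ and $v\in\mathbb R^N$, and let $B=[G\ \ I]$. The rows of $G$ are the linear forms below. The offsets $c_h$ are used only in the analysis.

| Row of $G$ | Offset $c_h$ |
|---|---|
| $z_0$ (agent $0$) | $0$ |
| $z_{i+1}+\sigma z_i$, for $0\le i<d$ and $\sigma=\pm1$ | $2^{d-i-1}$ |
| $z_d$, taken twice | $+1$ and $-1$ |

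Each row of $B$ has at most three nonzero entries, and each column has at most four. This gives $D$, $\beta$ and the bound on $\|B\|^2$.

To bound $\chi$, let $(z,v)$ be supported on independent columns of $B_S$, and let $b=|B_S(z,v)|$. Select rows of $S$ that form a nonsingular square submatrix with these columns. Deleting the identity columns and their rows leaves a nonsingular square submatrix of $G$, whose rows satisfy $|(Gz)_h|\le b$.

This submatrix splits into square blocks, one for each run of consecutive variables linked by its rows. Besides one row for each link, a block has one more row. That row either has a single nonzero entry, or repeats a link with the opposite sign. In both cases some variable of the run has modulus at most $b$. Moving along the run gives $|z_i|\le(d+1)b$, and then $|v_h|\le(2d+3)b$. Hence $\chi\le N$.

*The linear dynamics.* Take $f=\frac12\|z\|^2+\frac1{2\varepsilon}\|v\|^2$ with $0<\varepsilon\le1$, and no bounds. Set $x=(z,v/\sqrt\varepsilon)$ and $A=[G\ \ \sqrt\varepsilon I]$, with rows $\alpha_h^\top$. When no message is pending, $x=-A^\top\xi$ and $g=Ax$.

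An update of $h$ that uses current data and is delivered at once multiplies $x$ by the symmetric matrix $M_h=I-\tau_h\alpha_h\alpha_h^\top$. Here $0<\tau_h\|\alpha_h\|^2<2$. For a set $S$ of rows, the product $\prod_{h\in S}M_h$ is the identity on $\ker A_S$. It leaves the orthogonal complement invariant and strictly shortens every nonzero vector in it. Its powers therefore converge to the orthogonal projector $P_S$ onto $\ker A_S$.

*A long path with short steps.* For $\nu=0,\dots,2^d$, define $z^\nu$ by

$$z_0^\nu=2^d-2\nu,\qquad z_{i+1}^\nu=2^{d-i-1}-|z_i^\nu|.$$

By induction on $i$, as $\nu$ varies, $z_i^\nu$ takes exactly the even values in $[-2^{d-i},2^{d-i}]$ for $i<d$, and $z_d^\nu$ takes the values $\pm1$. Also $|z_i^\nu-z_i^{\nu-1}|\le2$ for all $i$.

Let $S_\nu$ contain, for each $i<d$, a row $z_{i+1}+\sigma z_i$ with $\sigma z_i^\nu=|z_i^\nu|$, together with the row $z_d$ whose offset is $z_d^\nu$. Then $G_{S_\nu}$ is square and nonsingular, and $G_{S_\nu}z^\nu=c_{S_\nu}$. Every row other than $0$ belongs to some $S_\nu$.

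Put $x^0=(z^0,-c/\sqrt\varepsilon)$, which lies in $\ker A_{S_0}$. For $\nu\ge1$, put $x^\nu=P_{S_\nu}x^{\nu-1}$, and write $x^\nu=(\tilde z^\nu,v^\nu/\sqrt\varepsilon)$. With $S=S_\nu$,

$$x^\nu=x^{\nu-1}-A_S^\top\lambda,\qquad\lambda=(G_SG_S^\top+\varepsilon I)^{-1}\big(G_S\tilde z^{\nu-1}+v_S^{\nu-1}\big).$$

Let $\varepsilon\to0$ and argue by induction on $\nu$. The vector $\lambda$ stays bounded, so $v^\nu=v^{\nu-1}+O(\varepsilon)\to-c$. Since $G_S\tilde z^\nu+v^\nu_S=0$, we get $\tilde z^\nu\to z^\nu$. Moreover,

$$\|x^\nu-x^{\nu-1}\|^2=\|\tilde z^\nu-\tilde z^{\nu-1}\|^2+\varepsilon\|\lambda\|^2\to\|z^\nu-z^{\nu-1}\|^2\le4(d+1).$$

Let $P=P_{S_{2^d}}\cdots P_{S_1}P_{S_0}$. By Pythagoras' theorem, as $\varepsilon\to0$,

$$\|x^0\|^2-\|Px^0\|^2\le4(d+1)2^d+o(1),\qquad\alpha_0^\top x^0=2^d,\qquad\alpha_0^\top Px^0\to-2^d.$$

Thus the other agents can reverse the residual of agent $0$ while dissipating very little energy.

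*The unstable schedule.* Let $T=P-W\tau_0\alpha_0\alpha_0^\top$. Then

$$\|Tx^0\|^2-\|x^0\|^2\ge2W\tau_0\,4^d-4(d+1)2^d-o(1).$$

By (16), we can fix $\varepsilon$ so that $\|T\|>1$. Replace each projector in $P$ by a sufficiently high power of the corresponding product of the $M_h$. This gives a finite product $\tilde P$ such that $\tilde T=\tilde P-W\tau_0\alpha_0\alpha_0^\top$ still has norm greater than one.

The map $\tilde T$ is realised by the following schedule. Agent $0$ reads its data. The other agents then perform the updates that form $\tilde P$. Finally, agent $0$ makes $W$ updates with its earlier reading, and these are delivered. This respects Assumption 3. The same schedule, with the updates of $\tilde P$ in reverse order, realises $\tilde T^\top$.

Alternating the two schedules multiplies $x$, in each period, by the symmetric matrix $\tilde T^\top\tilde T$, which has the eigenvalue $\|\tilde T\|^2>1$. This matrix is the identity on $\ker A$, so a corresponding eigenvector has the form $-A^\top\xi(0)$. This proves (i). Near $\xi=0$ the bounds are inactive and the dynamics is the same, which proves (ii). ■

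**Remark 4.2** *For the matrices of Theorem 4.3 with $d\ge5$, consider the largest $\tau^\star$ such that all constant local steps below $\tau^\star$ give convergence, for all instances with $\mu=1$ and all schedules as in Problem 1. Theorems 4.1 and 4.3 give*
$$\frac{2^{-O(N\log N)}}{W}\le\tau^\star\le\frac{(N-1)\,2^{-(N-3)/2}}{W},$$
*whereas the synchronous scheme converges for all $\tau<1/6$. Letting $W$ grow shows that, if Assumption 3 is dropped, no constant step works for all schedules.*

## 5 Asynchronous Network-Decentralised Optimal Control

Blanchini et al. (2019, Section 5) apply (1) to the finite-horizon control of decoupled linear subsystems that share bounded inputs. The cost is the sum of the squared inputs plus $\eta>0$ times the squared norm of the final state. The final state is a free decision variable, and one information agent is assigned to each subsystem.

**Corollary 5.1** *For this problem, let scheme (3) run under Assumption 3, with every information agent updating infinitely often. Under rule (a) or rule (b), it converges to the optimal input sequence. With constant steps in $(0,\bar\tau]$, convergence is exponential in the number of epochs.*

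**Proof.** The cost is separable and quadratic, with $\mu=2\min\{1,\eta\}$. Every input sequence within the bounds determines a feasible point. Theorems 4.1 and 4.2 therefore apply. ■

The exponent $N$ in (5) is here the number of subsystems. The horizon and the dimensions of the subsystems enter only through $\beta$ and $\kappa$.

## 6 Conclusions and Future Work

For feasible problems with separable strongly convex costs, the explicit saturated iteration needs neither a common clock nor a bound on the delays. It is enough that each information agent limits the number of its own unacknowledged updates, and uses small or self-tuning steps. This answers, under Assumption 3, the question on asynchronous implementation raised by Blanchini et al. (2019). The answer has a quantitative side: safe constant steps exist for every matrix, but in the worst case they are exponentially small in the number of information agents.

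Three questions remain open. The two bounds in Remark 4.2 differ by a factor $\log N$ in the exponent. The self-tuning rule avoids the computation of $\kappa$ and may start from large steps, but no exponential rate is proved for it. Finally, Lemma 3.1 uses the separability of the cost, and the results do not cover costs that couple several variables.
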